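\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator{\sign}{sign}

\title{Uniqueness under Sliding Mode Control of a Parabolic--Elliptic System:\\ a Critical Ratio of Two for Slowly Varying Test Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A parabolic--elliptic system with a bounded matched disturbance is controlled at $x=1$ by a relay acting on the sliding variable $s=\int_0^1\psi u\,dx$. Filippov solutions are known to exist. We ask for which test functions $\psi$ they are unique for all initial states and disturbances. For $\psi\in H^1$ this holds if and only if $\psi(1)>0$. For $\psi\in L^2$ that is positive and slowly varying near the actuator, an Osgood-type integral defines a number $\Lambda_\psi\in[1,\infty]$. Uniqueness holds if $\Lambda_\psi<2$. It fails if $\Lambda_\psi>2$, even for a smooth initial state and an arbitrarily small smooth disturbance. The case $\Lambda_\psi=2$ is left open. For example, a test function that vanishes at the actuator like $B^{-\log^*(1/(1-x))}$, with $\log^*$ a continuous iterated logarithm, gives uniqueness for $1<B<2$ and not for $B>2$.
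\end{abstract}

\section{Introduction}

In a parabolic--elliptic system, a diffusing quantity interacts with a field that adjusts to it instantaneously. The interaction can destabilize the diffusion, and backstepping boundary controllers have been designed to restore stability \citep{AM}.

When a disturbance enters together with the control, a natural remedy is a relay driven by a weighted average of the state. Such loops have been studied through Galerkin approximation \citep{Lev}, with an adjoint eigenfunction as the weight \citep{BMP}, and through integro-differential equations \citep{Pol}. \citet{LL} apply the method to a parabolic--elliptic system with a general test function $\psi\in H^1(0,1)$. Their reaching theorem assumes $\psi(1)\ne0$. They list uniqueness among their aims, but their well-posedness result (Theorem~4 there) gives existence only. We examine how far that result can be improved to uniqueness.

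For finite-dimensional relay loops, uniqueness depends on the relative degree, the leading Markov parameter and the solution concept \citep{LSC,PHN}. For plants with memory, the closest results we know concern convolution complementarity problems whose kernel behaves like $t^\nu$ at $t=0$. Under regularity assumptions, solutions are unique for $\nu=0$ \citep{St06} and for $-1<\nu<0$ \citep{SW}. \citet{St14} gives counterexamples for $0<\nu<1$. These results place the transition among the slowly varying kernels, but do not locate it there. They suggest that the dividing condition is $k(0^+)>0$, which here means $\psi(1)>0$. We show that this condition is right in $H^1$ and wrong in general.

The contributions are the following.
\begin{enumerate}
\item For slowly varying test functions we define a critical ratio $\Lambda_\psi$, and prove uniqueness for $\Lambda_\psi<2$ and non-uniqueness for $\Lambda_\psi>2$. Some continuous test functions with $\psi(1)=0$ give uniqueness, while some test functions lying between two positive constants do not. The same threshold holds for bounded solutions of scalar convolution complementarity problems with kernels satisfying \eqref{sv} below.
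\item In $H^1(0,1)$, uniqueness for all data holds exactly when $\psi(1)>0$. No assumption is made on the order of vanishing or on sign changes.
\item For three classes of test functions, including all those with $\Lambda_\psi>2$, uniqueness fails with smooth data however large the ratio of relay gain to disturbance bound is.
\end{enumerate}

Two ingredients are borrowed. The reduction of uniqueness to a sign condition goes back to \citet{Man}. Counterexamples made of pulses that accumulate at the initial time come from impact mechanics \citep{Bre,Bal,St14}. The main new ingredient is a bound on the step response of a linear loop that is uniform over all nonnegative time-varying gains (Lemmas~\ref{lem:reg} and~\ref{lem:step}).

\section{Problem Statement}

Let $\rho,\alpha,\beta,\gamma$ be real, with $\gamma\neq-(n\pi)^2$ for all integers $n\ge0$. On $0<x<1$ consider
\begin{equation}\label{plant}
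\begin{gathered}
u_t=u_{xx}-\rho u+\alpha v,\qquad 0=v_{xx}-\gamma v+\beta u,\\
u_x(0,t)=v_x(0,t)=v_x(1,t)=0,\qquad u_x(1,t)=\omega(t)+d(t),
\end{gathered}
\end{equation}
with $u(\cdot,0)=u^0\in L^2(0,1)$ and $d\in L^\infty(0,\infty)$. Eliminating $v$ gives the Neumann operator $A=\partial_{xx}-\rho+\alpha\beta(\gamma-\partial_{xx})^{-1}$. Its eigenfunctions and eigenvalues are
\[
\varphi_0=1,\quad \varphi_n=\sqrt2\cos n\pi(1-x),\qquad
\lambda_n=-(n\pi)^2-\rho+\frac{\alpha\beta}{\gamma+(n\pi)^2}.
\]
Given $\psi\in L^2(0,1)$, $K>0$ and $\mu\in\mathbb R$, the feedback is
\begin{equation}\label{law}
\omega=-K\sigma+\mu s,\qquad \sigma(t)\in\Sign s(t),\qquad s(t)=\int_0^1\psi(x)u(x,t)\,dx,
\end{equation}
where $\Sign 0=[-1,1]$. \citet{LL} use $\mu=\rho/\psi(1)$ and $\mu=0$. As in that paper, a \emph{solution} is a Filippov mild solution. This is a function $u\in C([0,\infty);L^2)$ whose Fourier coefficients satisfy $\dot u_n=\lambda_nu_n+\varphi_n(1)(\omega+d)$, with a measurable $\sigma$ obeying \eqref{law} almost everywhere.

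Put $\psi_n=\langle\psi,\varphi_n\rangle$, write $*$ for convolution on $[0,t]$, and let
\[
k_0(t)=\sum_{n\ge0}\psi_n\varphi_n(1)e^{\lambda_nt},\qquad k=\sum_{n\ge1}\mu^{n-1}k_0^{*n}.
\]
The closed loop is equivalent to
\begin{equation}\label{scalar}
s=f+k*(d-K\sigma),\qquad \sigma\in\Sign s,
\end{equation}
where $f$ is continuous and depends linearly on $u^0$. Convolution with $k\in L^1_{\rm loc}$ turns bounded weak$^*$ convergent sequences into locally uniformly convergent ones. The regularization argument of \citet[Theorem~4]{LL} therefore applies to every $\psi\in L^2$. Global solutions exist, and a solution on $[0,T]$ can always be continued.

We say that $\psi$ has the \emph{uniqueness property} if \eqref{plant}--\eqref{law} has only one solution for each $u^0\in L^2$ and each $d\in L^\infty$. The goal is to decide which $\psi$ have it. All results hold for arbitrary $K>0$, $\mu$ and plant parameters, unless a restriction is stated.

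\section{Main results}

\subsection{The critical ratio}

Put $p(\xi)=\psi(1-\xi)$. We call $\psi$ \emph{slowly varying} if $p(\xi)>0$ for small $\xi>0$ and $p(c\xi)/p(\xi)\to1$ as $\xi\downarrow0$, for every $c>0$. Such a $p$ may tend to zero, tend to infinity, or oscillate.

For a positive function $\Phi$ on $(0,T]$ and $\Lambda>1$, define
\[
r_\Lambda(\ell)=\inf\{t\in[\ell,T]:\ \Phi(t)\ge\Lambda\Phi(\tau)\text{ for some }\tau\in[\ell,t]\},
\]
with $r_\Lambda(\ell)=T$ if the set is empty. This is the first scale above $\ell$ at which $\Phi$ has risen by the factor $\Lambda$. It is nondecreasing in both $\ell$ and $\Lambda$. The \emph{critical ratio} of $\Phi$ is
\begin{equation}\label{crit}
\Lambda_*(\Phi)=\inf\Big\{\Lambda>1:\ \int_0^T r_\Lambda(\ell)\,\frac{d\ell}{\ell}=\infty\Big\}\in[1,\infty].
\end{equation}
The integral converges for $\Lambda<\Lambda_*$ and diverges for $\Lambda>\Lambda_*$.

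Shrinking $T$ replaces $r_\Lambda$ by $\min(r_\Lambda,T)$ and does not change $\Lambda_*$. If $\Phi_1/\Phi_2\to1$ at $0$ and $\Lambda<\Lambda'$, then $r_\Lambda^{\Phi_1}\le r_{\Lambda'}^{\Phi_2}$ for small $T$. Hence asymptotically equivalent functions have the same critical ratio. We set
\[
\Lambda_\psi=\Lambda_*\big(t\mapsto\psi(1-\sqrt t)\big).
\]

\begin{theorem}\label{th:main}
Let $\psi\in L^2(0,1)$ be slowly varying.
\begin{enumerate}
\item[i)] If $\Lambda_\psi<2$, then $\psi$ has the uniqueness property.
\item[ii)] If $\Lambda_\psi>2$, then it does not. For some $d$ with $|d|\le K$, both $u\equiv0$ and a nonzero solution start from $u^0=0$.
\end{enumerate}
\end{theorem}

If $\psi$ has a finite positive limit at $1$, then $\Lambda_\psi=1$. In that case uniqueness holds with no modulus of continuity. The theorem follows from a statement about the inequality
\begin{equation}\label{sign}
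z(t)\,(k*z)(t)\le0\quad\text{for a.e. }t.
\end{equation}

\begin{proposition}\label{pr:kernel}
Let $k\in C^2(0,T]$ be any positive function such that
\begin{equation}\label{sv}
tk'(t)/k(t)\to0,\qquad t^2k''(t)/k(t)\to0\qquad(t\downarrow0).
\end{equation}
\begin{enumerate}
\item[i)] If $\Lambda_*(k)<2$, the only $z\in L^\infty(0,T)$ satisfying \eqref{sign} is $z=0$.
\item[ii)] If $\Lambda_*(k)>2$, then \eqref{sign} has a $C^\infty$ solution that is not identically zero on any interval $(0,t)$.
\end{enumerate}
\end{proposition}

\begin{remark}
The constant $2$ has a simple origin. An input of total mass $Q$, applied a time $r$ ago, produces an output close to $k(r)Q$. A pulse of width $\ell\ll r$ that cancels this output has mass close to $-Qk(r)/k(\ell)$. The total mass is thus multiplied by $1-k(r)/k(\ell)$, which exceeds $1$ in modulus when $k(r)>2k(\ell)$. A bounded pulse of mass $Q$ has width at least of order $|Q|$. The integral in \eqref{crit} therefore measures the time needed to grow from zero by such pulses. Part i) shows that no other input lowers the threshold.
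\end{remark}

\begin{remark}
Consider the complementarity problem $0\le\zeta\perp f+k*\zeta\ge0$ with a kernel as in Proposition~\ref{pr:kernel}. The difference of two solutions satisfies \eqref{sign}, so bounded solutions are unique if $\Lambda_*(k)<2$. If $\Lambda_*(k)>2$, Lemma~\ref{lem:two} below gives two smooth solutions $z^+$ and $z^-$ near $t=0$ for the smooth forcing $f=s_1-k*z^-$. For such kernels this locates the transition between the results of \citet{St06} and \citet{St14}, apart from the case $\Lambda_*=2$.
\end{remark}

\subsection{Test functions in $H^1$}

\begin{theorem}\label{th:H1}
A function $\psi\in H^1(0,1)$ has the uniqueness property if and only if $\psi(1)>0$. If $\psi(1)\le0$, uniqueness fails for $u^0=0$ and some $d$ with $|d|\le K$.
\end{theorem}

\subsection{Small smooth disturbances}

The disturbances above may reach the level of the relay. In the following cases, a gain margin does not restore uniqueness.

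\begin{theorem}\label{th:small}
Assume one of the following:
\begin{enumerate}
\item[a)] $\psi\in L^2(0,1)$ is slowly varying and $\Lambda_\psi>2$;
\item[b)] $\psi\in C^1[0,1]$, $\psi(1)=0$ and $\psi'(1)\ne0$;
\item[c)] $\alpha\beta\ne0$, $\gamma>0$, and $\psi\in C_c^\infty(0,1)$ is nonnegative and not zero.
\end{enumerate}
Then for each $K>0$ there is $u^0\in C^\infty[0,1]$ with the following property. For every $d_{\max}>0$ there is $d\in C^\infty[0,\infty)$ with $|d|\le d_{\max}$ for which two different solutions start from $u^0$.
\end{theorem}

Smooth compactly supported test functions, as in c), are suggested by \citet{LL} and are covered by their existence theorem.

\section{Proofs of the main results}

\subsection{Reduction to the kernel}

\begin{lemma}\label{lem:red}
If $z=0$ is the only bounded solution of \eqref{sign} on some interval $(0,T)$, then $\psi$ has the uniqueness property. If there is a nonzero bounded solution on some $(0,T)$, then for some $|d|\le K$ both $u\equiv0$ and a nonzero solution start from $u^0=0$.
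\end{lemma}

\begin{proof}
For two solutions with the same data, put $z=K(\sigma_1-\sigma_2)$. Then $s_2-s_1=k*z$, and monotonicity of $\Sign$ gives \eqref{sign}. In the first case $z=0$ on $(0,T)$, and then on $(0,\infty)$ by translation. So the inputs and the states coincide.

In the second case, scale $z$ so that $|z|\le K$ and extend it by zero. Let $\sigma=\sign(k*z)$ where $k*z\neq0$, and $\sigma=-\sign z$ elsewhere. Since $z\sigma\le0$, the function $d=z+K\sigma$ satisfies $|d|\le K$. Both $(0,d/K)$ and $(k*z,\sigma)$ solve \eqref{scalar} with $f=0$. If the second state were zero, then $s=0$, and the equation for the mode $n=0$ would give $z=0$.
\end{proof}

\begin{lemma}\label{lem:ker}
The kernels $k_0$ and $k$ are holomorphic in $\Sigma=\{|\arg t|<\pi/4\}$. As $t\to0$ in $\Sigma$:
\begin{enumerate}
\item[i)] if $\psi\in H^1$, then $k(t)=\psi(1)+O(|t|^{1/4})$;
\item[ii)] if $\psi$ is slowly varying, then $k(t)\sim k_0(t)\sim p(\sqrt{|t|})$. Moreover \eqref{sv} holds and $\Lambda_*(k)=\Lambda_\psi$.
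\end{enumerate}
\end{lemma}

\begin{proof}
By Cauchy--Schwarz, $\sum|\psi_n|e^{-n^2\pi^2\operatorname{Re}t}\le C|t|^{-1/4}$ on bounded parts of $\Sigma$. The sequence $\lambda_n+n^2\pi^2$ is bounded. Comparison with the Neumann heat semigroup therefore gives
\begin{equation}\label{gauss}
k_0(t)=\frac1{\sqrt{\pi t}}\int_0^\infty e^{-\xi^2/4t}p(\xi)\,d\xi+O(|t|^{3/4}),
\end{equation}
where $p$ is extended evenly with period $2$. The convolution powers $k_0^{*n}$, taken along rays, are holomorphic and bounded by $C^n|t|^{3n/4-1}/\Gamma(3n/4)$. Hence $k$ is holomorphic and $k-k_0=O(|t|^{1/2})$. Part i) now follows from $|p(\xi)-p(0)|\le C\xi^{1/2}$.

For ii) we use Potter's bound \citep[Theorem~1.5.6]{BGT}: there is $\xi_0>0$ such that
\[
p(\xi)/p(\xi')\le2\max\{(\xi/\xi')^{1/4},(\xi'/\xi)^{1/4}\}\qquad(0<\xi,\xi'\le\xi_0).
\]
In particular $p(\sqrt{|t|})\ge C^{-1}|t|^{1/8}$. The error terms above, and the part $\xi>\xi_0$ of the integral, are therefore negligible. Substituting $\xi=c\sqrt{|t|}$ in \eqref{gauss} and using dominated convergence gives the equivalences.

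The same computation shows that $k(t\zeta)/p(\sqrt t)\to1$ as $t\downarrow0$, uniformly for $|\zeta-1|\le1/2$. Cauchy's estimates in $\zeta$ give \eqref{sv}.
\end{proof}

\subsection{A linear loop with an arbitrary nonnegative gain}

In this subsection, fix $1<\Lambda<2$ and put
\[
\kappa=1-\Lambda/2\in(0,\tfrac12),\qquad \varepsilon=10^{-6}\kappa^3 .
\]
Here $k$ denotes any positive function in $C^2[0,\infty)$ that is constant for large $t$ and satisfies
\begin{equation}\label{eps}
|tk'(t)|\le\varepsilon k(t),\qquad |t^2k''(t)|\le\varepsilon k(t)\qquad(t>0).
\end{equation}
Thus $(t/\tau)^{-\varepsilon}\le k(t)/k(\tau)\le(t/\tau)^{\varepsilon}$ for $0<\tau\le t$.

Let $g\ge0$ be a bounded measurable function on $\mathbb R$ with compact support. Consider the linear Volterra equation
\begin{equation}\label{lin}
z=gy,\qquad y(t)=F(t)-\int_a^tk(t-\tau)z(\tau)\,d\tau\qquad(t\ge a).
\end{equation}
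The \emph{step response from $a$} is the solution with $F=1$, extended by $y=z=0$ for $t<a$. For this solution let $c(a,b)=\int_a^bz$. The aim is to bound $c$ independently of $g$.

\emph{Duality.} Fix $b$, and let $\nu=gy^*$ solve $y^*(t)=1-\int_t^bk(\tau-t)\nu(\tau)\,d\tau$ for $t\le b$. Any bounded solution of \eqref{lin} satisfies $\int_a^b\nu y=\int_a^bzy^*$. The double integrals on the two sides cancel, so
\begin{equation}\label{dual}
\int_a^bz=\int_a^bF\nu .
\end{equation}
Taking $F=1$ gives $c(t,b)=\int_t^b\nu$ for all $t\le b$. Now $\nu(-\cdot)$ is a step response for the gain $g(-\cdot)$. Hence \emph{time reversal preserves $c$}. For $F\in C^1$, integrating \eqref{dual} by parts gives
\begin{equation}\label{super}
\int_a^bz=F(a)c(a,b)+\int_a^bF'(t)c(t,b)\,dt .
\end{equation}

\emph{One-step estimates.} For the step response from $a$, put
\[
D_x(t)=\int_{t-x}^tz,\qquad
E_h(t)=2\varepsilon\int_0^\infty k(x)|D_x(t)|\min\{1,h/x\}\,\frac{dx}x .
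\]
We claim that, for $a\le t\le b\le t+h$,
\begin{align}
|c(a,b)-c(a,t)-c(t,b)y(t)|&\le E_h(t)\sup_{t\le\tau\le b}|c(\tau,b)|,\label{one}\\
|y(t+h)-y(t)+k(h)D_h(t+h)|&\le E_h(t)+E_h(t+h),\label{two}\\
|y(t)-1+k(h)c(a,t)|&\le E_h(t)\qquad\text{if }t\le a+h.\label{three}
\end{align}
Let $Y(r)=1-\int_0^\infty k(r+x)z(t-x)\,dx$. Then $Y(0)=y(t)$, and integration by parts gives $Y'(r)=\int_0^\infty k''(r+x)D_x(t)\,dx$. By \eqref{eps},
\[
\int_0^h|k''(r+x)|\,dr\le\varepsilon k(x)x^{-\varepsilon}\int_x^{x+h}\xi^{\varepsilon-2}d\xi\le\frac{2\varepsilon k(x)}x\min\{1,h/x\}.
\]
Hence $\int_0^h|Y'|\le E_h(t)$. After time $t$, the function $z$ solves \eqref{lin} with initial time $t$ and forcing $Y(\cdot-t)$. So \eqref{super} gives \eqref{one}.

Next, for any $\tau$,
\[
\Big|\int_0^hk(x)z(\tau-x)\,dx-k(h)D_h(\tau)\Big|=\Big|\int_0^hk'(x)D_x(\tau)\,dx\Big|\le E_h(\tau).
\]
With $\tau=t$ this gives \eqref{three}. With $\tau=t+h$ it gives \eqref{two}, because $y(t+h)=Y(h)-\int_0^hk(x)z(t+h-x)\,dx$.

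The next two lemmas concern the property
\begin{equation}\label{P}
0\le k(h)\,c(a,b)\le2-\kappa\qquad\text{whenever }0\le b-a\le h\le L .
\end{equation}
The first shows that \eqref{P} makes step responses regular on average. The second uses this regularity to carry \eqref{P} to larger $L$.

\begin{lemma}\label{lem:reg}
Assume \eqref{P}, and write $\|\phi\|=\int_{\mathbb R}e^{-(t-a)/L}|\phi(t)|\,dt$. The step response from $a$ satisfies, for all $x,h>0$,
\[
k(x)\|D_x\|\le\frac{24}\kappa\sqrt{xL},\qquad \|E_h\|\le\frac{192\,\varepsilon}\kappa\sqrt{hL}.
\]
\end{lemma}

\begin{proof}
Take $a=0$ and let $N=\sup_{x>0}k(x)\|D_x\|/\sqrt{xL}$. This is finite, since $k$ is bounded and $z$ is bounded with compact support. The definition of $E_h$ gives $\|E_h\|\le8\varepsilon N\sqrt{hL}$. It remains to show that $N\le24/\kappa$.

Let $h\le L$ and $t\ge0$, and put $\vartheta=k(h)c(t,t+h)\in[0,2-\kappa]$. By \eqref{one} and \eqref{two},
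\begin{gather*}
|k(h)D_h(t+h)-\vartheta y(t)|\le2E_h(t),\\
|y(t+h)|\le|1-\vartheta|\,|y(t)|+3E_h(t)+E_h(t+h).
\end{gather*}
On $[0,2-\kappa]$ we have $|1-\vartheta|\le1-\kappa\vartheta/2$. Therefore
\begin{equation}\label{diss}
\tfrac\kappa2k(h)|D_h(t+h)|\le|y(t)|-|y(t+h)|+4E_h(t)+E_h(t+h).
\end{equation}
For $-h\le t<0$, the left side is at most $1$, and $|y(t+h)|\le1+E_h(t+h)$ by \eqref{three}. So \eqref{diss} holds there after adding $2$ to the right side. For $t<-h$ all terms vanish.

Multiply by $e^{-(t+h)/L}$ and integrate over $\mathbb R$. The terms in $y$ contribute $(e^{-h/L}-1)\|y\|\le0$. Hence
\[
\tfrac\kappa2k(h)\|D_h\|\le2h+5\|E_h\|\le(2+40\varepsilon N)\sqrt{hL}\qquad(h\le L).
\]
For $x>L$, write $x=nh$ with $n$ an integer and $L/2\le h\le L$. Then $D_x=\sum_{i<n}D_h(\cdot-ih)$, so $\|D_x\|\le(1-e^{-1/2})^{-1}\|D_h\|\le3\|D_h\|$. Also $k(x)\le\sqrt n\,k(h)$. It follows that $N\le(6/\kappa)(2+40\varepsilon N)$. Since $\varepsilon\le\kappa/480$, we get $N\le24/\kappa$.
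\end{proof}

\begin{lemma}\label{lem:step}
If $k(t)\le\Lambda k(\tau)$ for $0\le\tau\le t\le L_0$, then \eqref{P} holds with $L=L_0$, for every gain $g$.
\end{lemma}

\begin{proof}
Put $\delta=\kappa/\Lambda$, $\theta=\eta=\kappa/4$ and $\underline k(h)=\min_{[0,h]}k$. Note that $(1+\delta)\Lambda=2-\kappa$. Let $H(L)$ be the statement that
\begin{equation}\label{H}
c(a,b)\le\frac{1+\delta}{\underline k(b-a)},\qquad c(a,b)\ge\theta\max\{c(a,t),c(t,b)\}
\end{equation}
whenever $a\le t\le b\le a+L$. The choice $t=a$ gives $c(a,b)\ge0$. So for $L\le L_0$, $H(L)$ implies \eqref{P}.

If $L\|g\|_\infty\|k\|_\infty\le1/2$, then $1/2\le y\le1$ on $[a,a+L]$. Hence $\frac12\int_a^bg\le c(a,b)\le\int_a^bg$, and $H(L)$ holds. It therefore suffices to show that $H(L)$ implies $H(3L/2)$ for $L\le L_0$.

\emph{Choice of a cut.} Let $L<b-a\le3L/2$ and $t\in[a,b]$. Let $m\in J=[a+L/2,a+L]$, and let $b'\in\{t,b\}$ with $b'>m$. Both $[a,m]$ and $[m,b']$ have length at most $L$. Define $R$ by
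\begin{equation}\label{merge}
c(a,b')=c(a,m)+c(m,b')-k(L)\,c(a,m)\,c(m,b')+R .
\end{equation}
By \eqref{one}, \eqref{three} and $H(L)$, we have $|R|\le2E_L(m)\,c(m,b')/\theta$. Formula \eqref{merge} is symmetric under time reversal. So also $|R|\le2E^{b'}(m)\,c(a,m)/\theta$, where $E^{b'}$ is the function $E_L$ of the backward step response from $b'$. It vanishes to the right of $b'$.

By Lemma~\ref{lem:reg}, each of $E_L$, $E^{t}$ and $E^{b}$ has integral at most $192e\,\varepsilon L/\kappa$ over $J$. We may thus choose $m\in J$ at which their sum is at most $3200\,\varepsilon/\kappa$. Since $6400\,\varepsilon/(\kappa\theta)\le\eta$, this choice gives
\begin{equation}\label{R}
|R|\le\eta\min\{c(a,m),c(m,b')\}.
\end{equation}
Write $x=k(L)c(a,b)$, $x_1=k(L)c(a,m)$ and $x_2=k(L)c(m,b)$. By $H(L)$,
\[
0\le x_1,x_2\le X:=(1+\delta)\,k(L)/\underline k(L)\in[1+\delta,\,2-\kappa].
\]

\emph{Upper bound.} By symmetry assume $x_2\le x_1$. Then \eqref{merge} and \eqref{R} give $x\le x_1+x_2(1+\eta-x_1)$. If $x_1\ge1+\eta$, then $x\le x_1\le X$. Otherwise
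\[
x\le x_1(2+\eta-x_1)\le(1+\eta/2)^2\le1+\delta\le X .
\]
So $k(L)c\le X$ on every interval of length at most $3L/2$. As $\underline k$ is nonincreasing, the first inequality in \eqref{H} follows.

\emph{Lower bound.} We show that $x\ge\theta k(L)c(a,t)$, in three cases.
\begin{itemize}
\item If $x_1\ge1/2$, then $|1-x_1|\le1-\kappa$ and $|1-x_2|\le1$. Hence
\[
x\ge1-(1-x_1)(1-x_2)-2\eta\ge\kappa/2=2\theta\ge\theta k(L)c(a,t).
\]
\item If $x_1<1/2$ and $t\le m$, then $x\ge x_1+x_2(1/2-\eta)\ge x_1\ge\theta k(L)c(a,t)$.
\item If $x_1<1/2$ and $t>m$, use \eqref{merge} and \eqref{R} for both values of $b'$:
\begin{align*}
x&\ge(1-\eta)x_1+(1-x_1)x_2\\
&\ge\theta\big[(1+\eta)x_1+(1-x_1)k(L)c(m,t)\big]\ge\theta k(L)c(a,t).
\end{align*}
\end{itemize}
Time reversal gives $c(a,b)\ge\theta c(t,b)$, which completes $H(3L/2)$.
\end{proof}

\subsection{Uniqueness}

\begin{proof}[Proof of Proposition~\ref{pr:kernel} i)]
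Fix $\Lambda\in(\Lambda_*(k),2)$, and take $\kappa$ and $\varepsilon$ as above. Suppose that $z\ne0$ is bounded and satisfies \eqref{sign}. After a translation, $Z(t)=\int_0^tz$ does not vanish identically on any interval $(0,t)$.

Let $\chi$ be smooth and nondecreasing, with $\chi(t)=t$ on $[0,1]$ and $\chi$ constant on $[2,\infty)$. Replace $k$ by $k(t_0\chi(t/t_0))$, and work on $(0,t_0]$, where nothing has changed. By \eqref{sv}, the new kernel satisfies \eqref{eps} if $t_0<1$ is small enough. In particular $C^{-1}t^{1/8}\le k(t)\le Ct^{-1/8}$ on $(0,2]$. We use $T=t_0$ in the definition of $r_\Lambda$. Constants below do not depend on the small parameter $\ell$.

\emph{Step 1: a weighted $L^1$ bound.} Put $k_\ell=k(\cdot+\ell)$ and $L=r_\Lambda(\ell)/2$. By \eqref{sv}, $L>\ell$ for small $\ell$, so $L+\ell<r_\Lambda(\ell)$. Lemmas~\ref{lem:step} and~\ref{lem:reg} therefore apply to $k_\ell$ with this $L$.

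Let $(\tilde z,\tilde y)$ be a step response from $0$ for $k_\ell$ and any gain. For $t>0$ we have $\tilde y'=-k(\ell)\tilde z-k_\ell'*\tilde z$. Since $\tilde z$ is a nonnegative multiple of $\tilde y$,
\[
|\tilde y|'\le-k(\ell)|\tilde z|+|k_\ell'*\tilde z|\quad\text{a.e.},\qquad
k_\ell'*\tilde z=-\int_0^\infty k_\ell''(x)D_x\,dx .
\]
Multiply the inequality by $e^{-t/L}$, integrate, and use $\tilde y(0)=1$ and Lemma~\ref{lem:reg}:
\[
k(\ell)\|\tilde z\|\le1+\frac{24\varepsilon}{\kappa}\int_0^\infty\frac{\sqrt{xL}}{(x+\ell)^2}\,dx\le C\ell^{-1/2}.
\]
Thus $\|\tilde z\|\le C\ell^{-5/8}$. By time reversal, the function $\nu$ in \eqref{dual} for the kernel $k_\ell$ satisfies
\begin{equation}\label{nu}
\int_a^b|\nu|\le C\ell^{-5/8}e^{(b-a)/L}.
\end{equation}

\emph{Step 2: $z$ solves a linear loop with small forcing.} Let $t(\ell)$ be the first time at which $|Z|=\ell$. Then $t(\ell)\downarrow0$ as $\ell\downarrow0$. Put $a=t(\ell)$.

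On $[a,t_0]\cap\{z\neq0\}$ define $g=z/(\ell z-k*z)$, and set $g=0$ elsewhere. By \eqref{sign}, $0\le g\le1/\ell$. On $[a,t_0]$, the function $z$ solves \eqref{lin} with the kernel $k_\ell$ and the forcing
\[
F(t)=\ell z(t)+((k_\ell-k)*z)(t)-\int_0^ak_\ell(t-\tau)z(\tau)\,d\tau .
\]
We have $\|k_\ell-k\|_{L^1(0,1)}\le C\ell^{7/8}$. Since $|Z|\le\ell$ on $[0,a]$, integration by parts bounds the last term by $\ell\,(\max_{[\ell,2]}k+\int_\ell^2|k'|)\le C\ell^{7/8}$. So $|F|\le C\ell^{7/8}$, and \eqref{dual} and \eqref{nu} give
\[
|Z(b)|\le\ell+C\ell^{1/4}\exp\big(2(b-a)/r_\Lambda(\ell)\big)\qquad(a\le b\le t_0).
\]

\emph{Step 3: an Osgood argument.} Take $b=t(\ell^{1/5})$. For small $\ell$ the last estimate yields
\[
t(\ell^{1/5})-t(\ell)\ge\tfrac1{50}\,r_\Lambda(\ell)\ln(1/\ell).
\]
Summing over $\ell_n=\exp(-5^n)$ shows that $\sum5^nr_\Lambda(\ell_n)<\infty$. By monotonicity, $\int_{\ell_{n+1}}^{\ell_n}r_\Lambda(\ell)\,d\ell/\ell\le4\cdot5^nr_\Lambda(\ell_n)$. The integral in \eqref{crit} therefore converges. This contradicts $\Lambda>\Lambda_*(k)$.
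\end{proof}

\subsection{Counterexamples}

Fix $\phi\in C_c^\infty(0,1)$ with $\phi\ge0$ and $\int\phi=1$. Consider
\[
z(t)=\sum_{j\ge j_0}\varsigma_j\,\frac{q_j}{\ell_j}\,\phi\Big(\frac{t-t_j}{\ell_j}\Big),\qquad \varsigma_j=\pm1,\quad q_j\downarrow0,\quad t_j\downarrow0,
\]
where the intervals $I_j=[t_j,t_j+\ell_j]$ are disjoint. Larger indices correspond to earlier times. We call $z$ a \emph{pulse train} if, as $j\to\infty$,
\begin{equation}\label{train}
\ell_j=q_j^{o(1)},\qquad q_{j+1}=q_j^{1+o(1)},\qquad -\varsigma_j\,(k*z)\ge q_j^{1+o(1)}\ \text{ on }I_j .
\end{equation}
Increasing $j_0$ does not change $k*z$ on the remaining intervals, so we always take $j_0$ large. A pulse train is smooth, all its derivatives vanish at $0$, and it satisfies \eqref{sign}.

\begin{proof}[Proof of Proposition~\ref{pr:kernel} ii)]
We construct a pulse train. Fix $\Lambda\in(2,\Lambda_*(k))$ and $q\in(1/(\Lambda-1),1)$.

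Convergence of the integral in \eqref{crit} gives $\sum_nr_\Lambda(e^{-n})<\infty$. Repeat the $n$th term $N_n$ times, where $N_n\to\infty$ so slowly that the sum stays finite. This gives a nonincreasing sequence $x_j=e^{-o(j)}$ such that $r_j=r_\Lambda(x_j)$ is nonincreasing and summable. Since $k$ is continuous, for large $j$ there is $\ell_j\in[x_j,r_j]$ with $k(r_j)\ge\Lambda k(\ell_j)$. Set
\[
t_j=\sum_{i\ge j}(r_i+\ell_{i+1}),\qquad \varsigma_j=(-1)^j,\qquad q_j=(1+q)q^j .
\]

Let $t\in I_j$. By \eqref{sv}, $\int_0^1|k(c\ell)/k(\ell)-1|\,dc\to0$ as $\ell\to0$. So pulse $j$ contributes at most $(1+o(1))q_jk(\ell_j)$ to $|(k*z)(t)|$.

For $n\ge1$, pulse $j+n$ lies at distances between $r_j$ and $(2n+1)r_j$ from $t$. At these distances $k/k(r_j)$ lies between $(2n+1)^{-\varepsilon_j}$ and $(2n+1)^{\varepsilon_j}$, where
\[
\varepsilon_j=\sup_{0<\tau\le t_j+\ell_j}|\tau k'(\tau)/k(\tau)|\to0 .
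\]
By dominated convergence, these pulses together contribute
\[
k(r_j)\Big(\sum_{n\ge1}(1+q)(-q)^{j+n}+o(q^j)\Big)=k(r_j)\big((-q)^{j+1}+o(q^j)\big).
\]
Hence, uniformly on $I_j$,
\[
-\varsigma_j(k*z)\ge q^jk(r_j)\Big(q-\frac{1+q}\Lambda-o(1)\Big).
\]
The choice of $q$ makes $q-(1+q)/\Lambda$ positive. Since $r_j\ge\ell_j\ge e^{-o(j)}$, we also have $k(r_j)\ge e^{-o(j)}$. Thus \eqref{train} holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Lemma~\ref{lem:ker} ii), Proposition~\ref{pr:kernel} applies to $k$ on a short interval, with $\Lambda_*(k)=\Lambda_\psi$. Lemma~\ref{lem:red} gives both assertions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:H1}]
If $\psi(1)>0$, then $\psi$ is slowly varying with $\Lambda_\psi=1$, and Theorem~\ref{th:main} applies. If $\psi(1)<0$, or if $k\equiv0$, then $z=1$ satisfies \eqref{sign} on a short interval, and Lemma~\ref{lem:red} applies. It remains to construct a pulse train when $\psi(1)=0$ and $k\not\equiv0$.

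By Lemma~\ref{lem:ker} i), after multiplying $k$ by a positive constant we may assume $|k(t)|\le|t|^{1/4}$ for $t\in\Sigma$ with $|t|\le1$. Cauchy's estimate gives $|k'(t)|\le C/t$ for small $t>0$.

Let $M(r)=\max_{[r,2r]}|k|$, which is positive by analyticity. For $r\le1/8$, apply the two-constants theorem in $\{t\in\Sigma:|t|<8r\}\setminus[r,2r]$. It gives $M(2r)\le M(r)^\vartheta$, where $\vartheta\in(0,1)$ does not depend on $r$, by scaling. Iteration yields $M(r)\ge\exp(-Cr^{-N})$ for some $C$ and $N$. So there are $P\ge1$ and $r_j\in[j^{-2},2j^{-2}]$ with $|k(r_j)|\ge\exp(-j^P)$ for large $j$. Set
\[
t_j=\sum_{i\ge j}r_i,\quad q_j=e^{-j^{P+2}},\quad \ell_j=e^{-j^{P+3/2}},\quad \varsigma_{j+1}=-\varsigma_j\sign k(r_j).
\]
On $I_j$, separate the contributions of pulse $j+1$, of pulse $j$ and of the earlier pulses:
\[
-\varsigma_j(k*z)=q_{j+1}\big(|k(r_j)|+O(\ell_j/r_j)\big)+O(q_j\ell_j^{1/4})+O(q_{j+2}).
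\]
Since $\ln(q_j/q_{j+1})\sim(P+2)j^{P+1}$, all three errors are $o(q_{j+1}e^{-j^P})$. So \eqref{train} holds, and Lemma~\ref{lem:red} completes the proof.
\end{proof}

\begin{lemma}\label{lem:two}
Let $z$ be a pulse train. On $[0,t_{j_0}]$ there are smooth functions $s_1,s_2\ge0$, vanishing to infinite order at $0$, such that
\[
s_2-s_1=k*z,\qquad s_1z^-=s_2z^+=0,
\]
where $z^\pm=\max\{\pm z,0\}$. The functions $z^\pm$ are smooth.
\end{lemma}

\begin{proof}
Each of $z^\pm$ is a sum of some of the pulses, and so is smooth. Put $y=k*z$. By \eqref{train}, each derivative $y^{(n)}=k*z^{(n)}$ is bounded by $q_j^{1+o(1)}$ on $[0,t_j+\ell_j]$. Also $|y|\ge2\delta_j$ on $I_j\cup I_{j+1}$, for some $\delta_j=q_j^{1+o(1)}$.

Choose a smooth $\Psi$ with $\Psi(x)\ge x^+$, and with equality for $|x|\ge1$. Put $s_2=y^+$ on each $I_j$, and $s_2=\delta_j\Psi(y/\delta_j)$ between $I_{j+1}$ and $I_j$. The two formulas agree near the junctions. Every derivative of $s_2$ is bounded by $q_j^{1+o(1)}$ on $[t_{j+1},t_j]$, so $s_2$ is smooth and flat at $0$.

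Finally let $s_1=s_2-y\ge0$. On $I_j$ we have $s_1=y^-$, and $y$ has the sign opposite to that of the pulse. This gives $s_1z^-=s_2z^+=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:small}]
Let $G(\lambda)=\sum\psi_n\varphi_n(1)/(\lambda-\lambda_n)$ be the Laplace transform of $k_0$.

\emph{Step 1: a lower bound for $G$.} As $t\to0$ in $\Sigma$, in the three cases respectively,
\[
k_0(t)\sim p(\sqrt{|t|}),\qquad k_0(t)\sim-2\psi'(1)\sqrt{t/\pi},\qquad k_0(t)\sim t\,(A\psi)(1).
\]
The first is Lemma~\ref{lem:ker}, and the second follows from \eqref{gauss}. In case c), the coefficients $\psi_n$ decay faster than any power and $\psi(1)=0$. Moreover $(A\psi)(1)=\alpha\beta\,((\gamma-\partial_{xx})^{-1}\psi)(1)$ is nonzero, because the Green function is positive. This gives the third. In particular $k\not\equiv0$, so the preceding proofs supply a pulse train $z$ in every case.

For large $\operatorname{Re}\lambda$, compute $G(\lambda)=\int e^{-\lambda t}k_0(t)\,dt$ along the ray $\arg t=-\frac13\arg\lambda$. On this ray $\operatorname{Re}(\lambda t)\ge|\lambda t|/2$. Dominated convergence, with Potter's bound in case a), shows that $G$ is asymptotic to a nonzero multiple of $p(|\lambda|^{-1/2})/\lambda$, $\lambda^{-3/2}$ or $\lambda^{-2}$. Hence
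\begin{equation}\label{G}
|1/G(\lambda)|\le C|\lambda|^2\quad\text{in some right half-plane}.
\end{equation}

\emph{Step 2: a trajectory with zero output.} Let $\Pi$ be the canonical product with zeros $\lambda_n$. Both $\Pi$ and $\Pi G$ are entire of order at most $1/2$. If $G$ had no zero, then $1/G$ would be entire of order at most $1/2$. By \eqref{G} and the Phragm\'en--Lindel\"of theorem, it would be a polynomial.

The $\lambda_n$ are simple for large $n$, so $\psi$ would then be a cosine polynomial and $k_0$ would be entire. This is impossible in cases b) and c). In case a), slow variation would force $k_0(0)>0$, and so $\Lambda_\psi=1$. Therefore $G(\lambda)=0$ for some $\lambda\in\mathbb C$.

Take the initial coefficients $\varphi_n(1)/(\lambda-\lambda_n)$ for $\lambda_n\ne\lambda$, and $0$ otherwise. The resulting pair $(u,v)$ solves a linear system of ODEs in $x$ with constant coefficients, forced by a finite cosine sum. It is therefore smooth on $[0,1]$. With the boundary input $e^{\lambda t}$, the output is
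\[
e^{\lambda t}\Big(G(\lambda)+t\sum_{\lambda_n=\lambda}\psi_n\varphi_n(1)\Big)=0,
\]
because the sum is the residue of $G$ at $\lambda$. Take real parts and multiply by $-K$. We obtain a smooth $u^0$ for which, in \eqref{scalar},
\[
f+k*w_0=0,\qquad w_0(t)=-K\operatorname{Re}e^{\lambda t}.
\]

\emph{Step 3: two solutions.} Take $s_1,s_2$ from Lemma~\ref{lem:two}, and multiply $s_1$ by a smooth cutoff equal to $1$ near $0$. Its Laplace transform decays faster than any power in the right half-plane. The transform of $k$ has reciprocal $1/G-\mu$. By \eqref{G} and Laplace inversion, there is a smooth $w_1$, vanishing for $t\le0$, with $k*w_1=s_1$ near $0$. Define
\[
d=w_0+K+w_1-z^-,\qquad \sigma_1=1-z^-/K,\qquad\sigma_2=1-z^+/K .
\]
Then $d-K\sigma_1=w_0+w_1$ and $d-K\sigma_2=w_0+w_1+z$. Near $t=0$ the corresponding outputs are $s_1$ and $s_2$. There $|z|\le2K$, so Lemma~\ref{lem:two} gives $\sigma_i\in\Sign s_i$.

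Both pairs thus solve \eqref{scalar} near $0$, and $s_1\ne s_2$ on every $I_j$. The function $d$ is smooth and $d(0)=0$. Cut it off smoothly after a short time, so that $|d|\le d_{\max}$, and continue the two solutions.
\end{proof}

\section{Examples}

\emph{A test function that vanishes at the actuator.} Define a continuous iterated logarithm by $\log^*\xi=\ln\xi$ on $[1,e]$ and $\log^*\xi=1+\log^*(\ln\xi)$ for $\xi\ge e$. By induction, its derivative lies in $(0,1/\xi]$. Hence, for each $c>0$,
\begin{equation}\label{star}
\log^*(\xi^c)-\log^*\xi=\log^*(\ln\ln\xi+\ln c)-\log^*(\ln\ln\xi)\to0\qquad(\xi\to\infty).
\end{equation}
For $B>1$ let
\[
\psi(x)=B^{-\log^*(1/(1-x))},\qquad\psi(1)=0 .
\]
This function is continuous and decreasing on $[0,1]$. By \eqref{star} it is slowly varying, and $\psi(1-\sqrt t)\sim\Phi(t)=B^{-\log^*(1/t)}$. For this $\Phi$ and small $\ell$,
\[
\log^*\big(1/r_\Lambda(\ell)\big)=\log^*\big(\ln(1/\ell)\big)+1-\log_B\Lambda .
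\]
If $\Lambda\ge B$, then $r_\Lambda(\ell)\ge1/\ln(1/\ell)$, and the integral in \eqref{crit} diverges. If $\Lambda<B$, then \eqref{star} gives $r_\Lambda(\ell)\le1/\ln^2(1/\ell)$, and it converges. Thus $\Lambda_\psi=B$: uniqueness holds for $1<B<2$ and fails for $B>2$.

In the first range the kernel has $k(0^+)=0$. Nevertheless, a plant that starts at rest stays exactly at rest under every disturbance with $|d|\le K$. Passivity of the kernel cannot explain this, since a continuous kernel of positive type satisfies $|k|\le k(0)$.

\emph{A test function bounded away from zero.} For $M>1$ let
\[
\psi(x)=M+\sin\ln\ln\frac e{1-x}.
\]
This function is slowly varying. If $\Lambda>(M+1)/(M-1)$, then $r_\Lambda\equiv T$. For smaller $\Lambda$, a minimum followed by a maximum occurs within two periods of the sine. This gives $r_\Lambda(\ell)\le C\ell^{c}$ with $c=e^{-4\pi}$. Hence $\Lambda_\psi=(M+1)/(M-1)$: uniqueness holds for $M>3$ and fails for $1<M<3$.

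\section{Conclusions}

Within $H^1$, the existence theorem of \citet{LL} extends to uniqueness for all data exactly when $\psi(1)>0$. Among slowly varying test functions, the boundary value does not decide the question. Uniqueness holds below the critical ratio $2$, and fails above it even for small smooth disturbances. The results concern uniqueness only, and make no claim about reaching times or stability. The case $\Lambda_\psi=2$ remains open, as does the classification of test functions that are neither in $H^1$ nor slowly varying.

\end{document}
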